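\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\teff}{\tau_{\mathrm{eff}}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\spec}{spec}
\title{Escaping From Saddle Points at the Pace of the Fast Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large non-convex problems are often solved by asynchronous workers, each of which computes one block of the gradient. Existing guarantees for reaching an $\epsilon$-second-order stationary point in this model are proportional to the largest delay $\tau$. The bound of Bornstein, Liu, Li and Huang has order $\tau\epsilon^{-5/2}$, and an accelerated method that waits for every worker gives $\tO(\tau\epsilon^{-7/4})$. We replace $\tau$ in the accelerated rate by an \emph{effective delay}, which discounts slow workers that own few coordinates. Our algorithm uses only block gradients, tolerates an adversarial order of replies, and is not told the delays. If $s$ coordinates have delay at most $\tau$ and the others at most $\tau_0$, it needs $\tO(\tau_0\epsilon^{-7/4}+\tau s^{1/3}\epsilon^{-3/2})$ iterations, so the largest delay leaves the leading term. For a straggler with logarithmically many coordinates, we show that both terms are necessary in high dimension, up to logarithmic factors, while every synchronous method needs $\Omega(\tau\epsilon^{-7/4})$ iterations.
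\end{abstract}

\section{Introduction}

Gradient methods can find approximate local minima of smooth non-convex functions at a cost that is only poly-logarithmic in the dimension \cite{jin17}. When a gradient is too expensive for one machine, its coordinates can be divided among workers. A synchronous method then moves at the speed of its slowest worker, and asynchrony is meant to remove this bottleneck.

Bornstein, Liu, Li and Huang \cite{born} studied saddle points in this setting. For delays bounded by $\tau$, their main theorem gives an $\epsilon$-second-order stationary point after
\begin{equation}\label{eq:source}
\tO\big(\tau^{1-2\beta}\,\Delta_fL^2\rho^{-1/2}\epsilon^{-5/2}\big)
\end{equation}
iterations. Here $L$ and $\rho$ are the Lipschitz constants of the gradient and Hessian, and $\Delta_f$ bounds the initial gap. Their $\beta$ must satisfy $\frac{15}{8}\tau^{1/2-\beta}\ge\sqrt\tau+\frac12$. This forces $\tau^{1-2\beta}\ge\tau/4$, so \eqref{eq:source} is linear in $\tau$. A stronger benchmark comes from running the best serial methods with a barrier after each gradient. In dimension $d$ and for small $\epsilon$, this costs
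\begin{equation}\label{eq:barrier}
\tO\big(\tau\min\{\Delta_fL^{1/2}\rho^{1/4}\epsilon^{-7/4},\ d^{1/3}\Delta_f\rho^{1/2}\epsilon^{-3/2}\}\big).
\end{equation}
The first term is from \cite{agarwal,carmon,jin18,lilin}. The second is from \cite{adil,chen}, where it is proved for first-order stationarity.

Going below \eqref{eq:barrier} raises two difficulties: (i) a slow worker cannot be dropped, since nobody else computes its block, and (ii) its last reply becomes inaccurate as soon as any other block moves. For the first, we use the symmetry of the Hessian, which lets fast workers measure how the gradient of a slow block responds to their own coordinates. For the second, we build a hierarchy of Hessian approximations in which the coarser ones involve only the faster workers. A recursion consults the coarse approximations often and the fine ones rarely, and still attains the accelerated rate.

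\textbf{Summary of Contributions.}\\
\textbf{(1)} We prove the rate $\tO(\teff\,\epsilon^{-7/4})$ for an effective delay $\teff\le\tau$ (Theorem~\ref{thm:main}). For small $\epsilon$ and up to logarithms, it is never worse than \eqref{eq:barrier}, and it can be better by a factor of order $\epsilon^{-1/4}$.\\
\textbf{(2)} The algorithm needs no knowledge of the delays or of $\Delta_f$, and the set of slow workers may drift over time.\\
\textbf{(3)} When few coordinates are slow, their delay multiplies only $\epsilon^{-3/2}$ (Corollary~\ref{cor:straggler}).\\
\textbf{(4)} We give lower bounds that match this for a small straggler, and that no synchronous method can improve on the first term of \eqref{eq:barrier} in high dimension (Theorem~\ref{thm:lower}).

\section{Related Work}

\textbf{Convergence of First-Order Algorithms.} Second-order stationary points can be found with $\tO(\epsilon^{-7/4})$ gradients or Hessian-vector products \cite{agarwal,carmon,jin18,lilin}. In high dimension this exponent is optimal for deterministic \cite{zhou} and randomized \cite{zhang} methods. Reusing old Hessians \cite{doikov} leads to the rate $d^{1/3}\epsilon^{-3/2}$ \cite{adil,chen}, which is sharp when no bound on $L$ is imposed \cite{wu}. These lazy-Hessian methods are the closest to ours in technique, and our exponent $1/3$ comes from their balance between refreshing and reusing a Hessian. They query all coordinates equally often. Our outer loop, which alternates negative-curvature and regularized Newton steps, is standard \cite{royer}, and its decreasing shifts are adapted from shift-and-invert methods \cite{garber}.

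\textbf{Convergence of Block-Coordinate Algorithms.} In convex optimization, different summands or blocks can be queried at different rates, according to their smoothness \cite{lan,kovalev} or because one block has small dimension \cite{gladin}. We assume neither convexity nor block-wise smoothness constants. We borrow two tools from numerical analysis. The use of symmetry to save finite differences goes back to Powell and Toint \cite{powell}. Our recursion is a W-cycle in the style of the algebraic multilevel iteration of Axelsson and Vassilevski \cite{amli}, with worker speeds in place of mesh sizes.

\textbf{Convergence of Asynchronous Algorithms.} Sun, Hannah and Yin \cite{sun} prove first-order convergence of asynchronous coordinate descent, and \cite{born} builds on their Lyapunov function. We take the model from \cite{born} but use none of its lemmas. Second-order guarantees for asynchronous SGD appear in \cite{wang}, where every worker can estimate the whole gradient. Other work corrects stale gradients with approximate curvature \cite{zheng}, computes Hessians asynchronously beside fresh gradients \cite{chayti}, or measures delays online \cite{xwu}. We know of no earlier bound below \eqref{eq:barrier} in the model considered here.

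\section{Problem Formulation}

\textbf{Notation.} Norms are Euclidean or spectral, $\spec$ denotes the spectrum, and $\sym(X)=(X+X^\top)/2$. The notation $O(\cdot)$ hides absolute constants. The notation $\tO(\cdot)$ also hides logarithms of the parameters, including $d$.

\textbf{Problem Setting.} We minimize $f:\R^d\to\R$ from a starting point $x^0$.

\begin{assumption}\label{as}
The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(x^0)-\inf f\le\Delta_f$.
\end{assumption}

\begin{definition}
A point $x$ is an \textbf{$\epsilon$-second-order stationary point} if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.
\end{definition}

This is the assumption of \cite{born} without the strict-saddle condition. As in that paper, $\epsilon\le L^2/\rho$. Put
\[
\kappa=L/\sqrt{\rho\epsilon}\ge1,\qquad N=\Delta_f\rho^{1/2}\epsilon^{-3/2}.
\]
Replacing $f$ by $u\mapsto f(ru)/(\epsilon r)$ with $r=\sqrt{\epsilon/\rho}$ gives $\rho=\epsilon=1$, $L=\kappa$ and $\Delta_f=N$. \emph{All algorithms and proofs are written in these units.}

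\textbf{Asynchronous Setting.} The coordinates are partitioned into nonempty blocks $b_1,\dots,b_W$, where $W\ge2$. Each worker holds one point at a time, initially $x^0$. One \emph{iteration} consists of two events:\\
\textbf{(1)} Some worker $i$ replies to the server with $\nabla_{b_i}f$ at the point it holds.\\
\textbf{(2)} The server updates its state and sends a new point to that worker alone.\\
The worker is chosen by an adversary who sees $f$ and the entire past. Every reply counts as an iteration, even if the server discards it. Arithmetic is exact, and function values are not available.

\textbf{Bounded and Effective Delays.} A \emph{silence} of worker $i$ is a run of consecutive iterations in which it does not reply. Its \emph{delay} $\tau_i$ is the length of its longest silence, or $1$ if it has none. Under the bounded-delay condition of \cite{born}, each block is updated in every $\tau+1$ iterations, so $\tau_i\le\tau$ for all $i$.

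\begin{definition}[\textbf{Effective Delay}]
Give each coordinate the delay of its owner, and sort these $d$ numbers as $\tau_{(1)}\ge\dots\ge\tau_{(d)}$. The effective delay is
\[
\teff=\max_{1\le k\le d}\ \tau_{(k)}\min\Big\{1,\frac{k^{1/3}}{\sqrt\kappa}\Big\}.
\]
The effective delay of an interval of iterations is defined in the same way, using only the silences contained in that interval.
\end{definition}

\section{Multilevel Hessians: Curvature Information From the Fast Workers}\label{sec:levels}

We use $n=\lceil\log_4(8\kappa)\rceil$ levels, numbered $0,\dots,n-1$. The other parameters are listed in Appendix~\ref{app:par}. The server keeps an iterate $x$ and moves it by \emph{steps} of length at most $1/2$. We write $g=\nabla f(x)$ and $H=\nabla^2f(x)$.

\textbf{Sorting the Workers.} The run is divided into \emph{epochs} of $8^n$ steps. At each moment, let $\hat\tau_i$ be the least number in $\{1,2,4,\dots\}$ that exceeds the length of every silence of worker $i$ in the current epoch so far. Sort these estimates by coordinate as before, with $\hat\tau_{(k)}=0$ for $k>d$. Define
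\begin{equation}\label{eq:sets}
D=\max_{0\le l<n}2^l\hat\tau_{(8^l)},\qquad S_l=\bigcup\{b_i:\hat\tau_i>D/2^l\}.
\end{equation}
Then $|S_l|<8^l$ and $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_{n-1}$. A \emph{phase} is a maximal part of an epoch on which $D$ is constant. Within a phase, each $S_l$ can only grow. Let $P_l$ project onto the coordinates outside $S_l$.

A \emph{level-$l$ request} at a point $y$ sends $y$ to each worker outside $S_l$ at its next reply, and collects $P_l\nabla f(y)$. Workers with no assignment are sent $x$, and their answers are discarded. A worker outside $S_l$ cannot be silent for $D/2^l$ iterations without changing \eqref{eq:sets}. Hence
\begin{equation}\label{eq:request}
\text{within $2D/2^l$ iterations, a level-$l$ request finishes or \eqref{eq:sets} changes.}
\end{equation}

\textbf{Construction of the Hierarchy.} For $1\le l<n$ and $a\in S_l\setminus S_{l-1}$, the server stores a \emph{level-$l$ column}
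\[
P_{l-1}\big(\nabla f(x+h_0e_a)-g\big)/h_0 .
\]
This costs one request of level $l-1$. All columns are erased when a phase begins, and the level-$l$ columns are also erased after every $m_l=\lceil4^l/(64n)\rceil$ steps of the phase. Until then they are reused. Let $C_l$ be the $d\times d$ matrix whose $a$-th column, for $a\in S_l\setminus S_{l-1}$, is the stored column multiplied by the current $P_{l-1}$. Its other columns are zero.

\begin{definition}[\textbf{Multilevel Hessians}]
For $0\le l<n$, let
\[
H_l=P_lHP_l+\sum_{j=1}^l\sym\big((P_{j-1}+P_j)C_j\big).
\]
\end{definition}

Thus $H_0=H$. To multiply a vector $v$ by $H_l$, the server evaluates the sum from memory and replaces $P_lHP_lv$ by
\begin{equation}\label{eq:fd}
\frac{\|P_lv\|}{h}\,P_l\Big(\nabla f\Big(x+h\frac{P_lv}{\|P_lv\|}\Big)-g\Big),
\end{equation}
or by zero if $P_lv=0$. This takes one level-$l$ request and has error at most $h\|v\|/2$.

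\begin{lemma}[Accuracy of the Hierarchy]\label{lem:acc}
Whenever all required columns are stored, $\|H_l-H\|\le4^l/(24n)$ for $0\le l<n$.
\end{lemma}

\textbf{Combining the Levels.} Fix a shift $\sigma\in[\frac12,2\kappa]$ and let $\theta=1/(6n)$. For $0\le l<n$, define
\begin{equation}\label{eq:cycle}
M_l=H_l+\sigma(1+4^l)I,\qquad B_l=4(1-\theta)\big(B_{l+1}-B_{l+1}M_lB_{l+1}\big),\qquad B_n=\frac{I}{2\sigma4^n}.
\end{equation}

\begin{lemma}[Guaranteed Preconditioning]\label{lem:cycle}
Suppose that $H\succeq-\sigma I$, and let $A=H+2\sigma I$. Then $0\prec B_l\preceq3I$ for all $l$, and
\[
A\preceq B_0^{-1}\preceq12nA .
\]
\end{lemma}

\textbf{Remark.} A product with $B_l$ takes two products with $B_{l+1}$ and one with $M_l$. A product with $B_0$ therefore makes $2^l$ requests of level $l$. By \eqref{eq:request}, it takes at most $2nD$ iterations. The fastest workers are consulted $O(\sqrt\kappa)$ times in this period, and the workers in $S_1$ only once.

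\section{Multirate Newton: Overview and Convergence Results}

\textbf{The Multirate Newton Process.} Algorithm~\ref{alg:main} makes a sequence of \emph{attempts}. Each attempt does the following:\\
\textbf{(1)} It collects the gradient and any missing columns.\\
\textbf{(2)} It searches for negative curvature on smaller and smaller scales, and takes a step if it finds some.\\
\textbf{(3)} Otherwise it computes a regularized Newton direction, and either steps along it or stops.\\
The two subroutines are defined in Section~\ref{sec:sub}. Both use block gradients only.

\begin{algorithm}[ht]
\caption{Multirate Newton$(x^0,L,\rho,\epsilon,\delta)$, in normalized units}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\gets x^0$. Throughout, maintain \eqref{eq:sets} and erase columns as in Section~\ref{sec:levels}. If \eqref{eq:sets} changes during an attempt, \emph{abandon} it and begin the next attempt at the same $x$.
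\FOR{attempt $t=1,2,\dots$}
\STATE Obtain $g$ by a level-$0$ request, and set $\Lambda,m,h$ by \eqref{eq:par}.
\STATE Request and store the missing columns, one at a time.
\FOR{$\sigma=2^{\lceil\log_2\kappa\rceil},\dots,4,2,1$}
\STATE If \textsc{Test}$(\sigma)$ returns a step $u$, set $x\gets x+u$ and begin the next attempt.
\ENDFOR
\STATE $z\gets\textsc{Newton}$.
\STATE If $\|z\|\le1/2$, \textbf{output} $x+z$ and stop. Otherwise set $x\gets x+z/(2\|z\|)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Convergence Result and Comparison.}

\begin{theorem}[\textbf{Main Convergence Theorem}]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ satisfy Assumption~\ref{as}, let $0<\epsilon\le L^2/\rho$ and $\delta\in(0,1)$, and suppose that the adversary keeps $\teff\le\bar\tau$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs an $\epsilon$-second-order stationary point within
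\begin{equation}\label{eq:main}
C\,\bar\tau\left(\frac{\Delta_fL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{L^2}{\rho\epsilon}\right)\iota
\;=\;C\,\bar\tau\sqrt\kappa\,\big(N+\kappa^{3/2}\big)\,\iota
\end{equation}
iterations, where $\iota=\log_2^3(2\kappa)\log_2\big(2d\kappa(N+1)(\bar\tau+1)/\delta\big)$. The same conclusion holds if we assume only that each interval of at most $C\kappa^2\bar\tau\iota$ iterations has effective delay at most $\bar\tau$.
\end{theorem}

The first term of \eqref{eq:main} dominates when $N\ge\kappa^{3/2}$, that is, when $\epsilon\le\Delta_f^{4/3}\rho^{5/3}/L^2$.

\begin{corollary}\label{cor:straggler}
Let $N\ge\kappa^{3/2}$. If $s$ coordinates have delay at most $\tau$ and the others have delay at most $\tau_0$, the bound becomes
\[
\tO\left(\tau_0\,\frac{\Delta_fL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\tau s^{1/3}\,\frac{\Delta_f\rho^{1/2}}{\epsilon^{3/2}}\right).
\]
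\end{corollary}
\begin{proof}
Treating $k\le s$ and $k>s$ separately gives $\teff\le\tau_0+\tau s^{1/3}/\sqrt\kappa$.
\end{proof}

\textbf{Remark.} These comparisons ignore logarithms.
\textbf{(1)} The bound \eqref{eq:source} has order $\tau N\kappa^2$. Ours is no larger when $N\ge1$. When $N\ge\kappa^{3/2}$, it is smaller by a factor of $\kappa^{3/2}\tau/\teff$.
\textbf{(2)} Since $\teff\sqrt\kappa\le\tau\min\{\sqrt\kappa,d^{1/3}\}$, we recover both terms of \eqref{eq:barrier} when $N\ge\kappa^{3/2}$. With unequal delays we go below them. In Corollary~\ref{cor:straggler}, the stragglers can be $\sqrt\kappa/s^{1/3}$ times slower than the other workers before they affect the rate.
\textbf{(3)} The last sentence of the theorem allows different workers to be slow at different times.
\textbf{(4)} The theorem concerns a new server rule, and does not improve the analysis of the plain coordinate update in \cite{born}. Our server stores up to $O(\kappa^{3/2})$ columns and uses finite differences with $\log(1/h)=O(\iota)$. All of its waiting is included in \eqref{eq:main}.

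\textbf{Proof Sketch.} Each step lowers $f$ by a constant, so there are $O(N)$ steps. An attempt uses poly-logarithmically many products with $B_0$, which cost $\tO(D)$ iterations. Level $l$ needs fewer than $8^l$ columns, each costing $O(D/2^l)$ iterations and lasting about $4^l/n$ steps. This is again $\tO(D)$ per step. Finally, $D\le6\sqrt\kappa\,\bar\tau$. Appendix~\ref{app:main} gives the full proof, including the cost of abandoned attempts.

\section{Multirate Newton: Algorithm and Attaining Convergence}\label{sec:sub}

Both subroutines run the preconditioned iteration
\begin{equation}\label{eq:rich}
z_{k+1}=z_k-B_0\big((H+\alpha I)z_k+b\big),\qquad k=0,\dots,m-1 .
\end{equation}
We write $z_m$ for its exact result and $\tilde z_m$ for the result computed with \eqref{eq:fd}.

\textbf{Descending Along Saddle-Point Regions.} The subroutine \textsc{Test}$(\sigma)$ draws $\xi$ uniformly from the unit sphere and runs \eqref{eq:rich} with shift $\sigma$, $\alpha=\sigma/4$, $b=0$ and $z_0=\xi$. If $\tilde z_m\ne0$, it sets $v=\tilde z_m/\|\tilde z_m\|$ and uses a level-$0$ request to check whether
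\begin{equation}\label{eq:check}
v^\top\big(\nabla f(x+hv)-g\big)/h\le-1/5 .
\end{equation}
If so, it returns $u=\pm v/3$, with the sign chosen so that $g^\top u\le0$. In all other cases it returns no step.

\begin{theorem}[\textbf{Saddle Point Scenario}]\label{thm:saddle}
Every step returned by \textsc{Test} lowers $f$ by at least $1/324$. Suppose that $\sigma\in[1,2\kappa]$ and $-\sigma\le\lambda_{\min}(H)<-\sigma/2$. Then there is a set of probability at least $1-\sqrt d/\Lambda$, determined before $\xi$ is drawn, such that for $\xi$ in this set \textsc{Test}$(\sigma)$ returns a step unless the attempt is abandoned.
\end{theorem}

A test that returns no step thus certifies, with high probability, the hypothesis of Lemma~\ref{lem:cycle} for the next shift.

\textbf{Descending Along Nearly Convex Regions.} The subroutine \textsc{Newton} runs \eqref{eq:rich} with $\sigma=1/2$, $\alpha=1$, $b=g$ and $z_0=0$. It returns $z=\tilde z_m$.

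\begin{theorem}[\textbf{Nearly Convex Scenario}]\label{thm:newton}
Suppose that $H\succeq-\frac12I$ and that \textsc{Newton} returns $z$. If $\|z\|\le1/2$, then $x+z$ is an $\epsilon$-second-order stationary point. Otherwise the step $z/(2\|z\|)$ lowers $f$ by at least $1/24$.
\end{theorem}

\section{Lower Bounds}

In the \emph{straggler schedule}, worker $1$ owns $s$ coordinates and replies exactly at the multiples of $\tau+1$, where $\tau\ge1$. Workers $2,\dots,W$ take the other iterations in cyclic order, so their delays are at most $2W$. An algorithm is \emph{synchronous} if it collects the full gradient at one point before it queries another point.

\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
There are absolute constants $c,C'>0$ such that for all $N,\kappa\ge C'$ there is an integer $d_*=d_*(N,\kappa)$ with the following property. Consider the straggler schedule with $|b_W|\ge d_*+Ns$. Suppose that, for every $f$ satisfying Assumption~\ref{as}, a randomized algorithm outputs a point with $\|\nabla f\|\le\epsilon$ within $T$ iterations, with probability at least $2/3$. Then:
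\begin{enumerate}
\item[(i)] $T\ge c\,WN\sqrt\kappa$;
\item[(ii)] $T\ge c\,\tau N$ if $s\ge\log_2(2(\tau+1)N^2)$;
\item[(iii)] $T\ge c\,\tau N\sqrt\kappa$ if the algorithm is synchronous, or if $s\ge d_*$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) are direct reductions to \cite{zhang}. Part (ii) uses a construction given in Appendix~\ref{app:lower}.

\textbf{Remark.} \textbf{(1)} Let $N\ge\kappa^{3/2}$, and let $s$ be poly-logarithmic and as in (ii). Then the optimal complexity is $WN\sqrt\kappa+\tau N$ up to logarithms, and Corollary~\ref{cor:straggler} attains it. The logarithms include $\log d$, and the theorem we cite does not quantify $d_*$. \textbf{(2)} By (iii), a guarantee that ignores block sizes cannot be sublinear in $\tau$.

\section{Conclusion}

Slow workers that own few coordinates need not set the pace of the search for a local minimum. We have replaced the largest delay in the accelerated rate by an effective delay, without prior knowledge of the delays. The result is optimal up to logarithms for a very small straggler and for a very large one. For intermediate profiles, we have not proved that the factor $k^{1/3}$ is necessary under Assumption~\ref{as}.

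\appendix

\section{Parameters and Inequalities}\label{app:par}

The fixed parameters are
\[
n=\lceil\log_4(8\kappa)\rceil,\qquad\theta=\frac1{6n},\qquad m_l=\Big\lceil\frac{4^l}{64n}\Big\rceil,\qquad h_0=\frac1{16n\sqrt d}.
\]
Thus $n\ge2$ and $8\kappa\le4^n<32\kappa$. Attempt $t$ uses
\begin{equation}\label{eq:par}
\Lambda=\frac{100\,n\kappa d\,t^2(1+\|g\|)}{\delta},\qquad m=\lceil360\,n\ln\Lambda\rceil,\qquad h=(11\kappa)^{-4(n+m)}\Lambda^{-2}.
\end{equation}
In particular $\Lambda\ge200\kappa$ and $h\le1/100$. An attempt runs \eqref{eq:rich} at most $\lceil\log_2\kappa\rceil+2\le2n$ times.

Since the Hessian is $1$-Lipschitz,
\begin{equation}\label{eq:taylor}
\|\nabla f(x+u)-g-Hu\|\le\tfrac12\|u\|^2,\qquad f(x+u)-f(x)\le g^\top u+\tfrac12u^\top Hu+\tfrac16\|u\|^3 .
\end{equation}
Smoothness gives $\|g\|^2\le2\kappa N$ whenever $f(x)\le f(x^0)$. Finally, if $\xi$ is uniform on the unit sphere of $\R^d$ and $\|a\|\ge1$, then
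\begin{equation}\label{eq:sphere}
\Pr(|a^\top\xi|<r)\le r\sqrt d\qquad(0<r<1).
\end{equation}
Indeed, for $d\ge3$ the density of $\xi_1$ is at most $\sqrt{d/(2\pi)}$, and for $d=2$ we have $\frac2\pi\arcsin r\le r$.

\section{Detailed Proofs for the Multilevel Hessians}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let $Q_j=P_{j-1}-P_j$. Expanding $P_{j-1}=P_j+Q_j$ and using the symmetry of $H$ gives
\[
P_{j-1}HP_{j-1}-P_jHP_j=\sym\big((P_{j-1}+P_j)HQ_j\big).
\]
Sum over $j\le l$. Since $P_0=I$ and $(P_{j-1}+P_j)P_{j-1}=P_{j-1}+P_j$, we obtain
\begin{equation}\label{eq:diff}
H_l-H=\sum_{j=1}^l\sym\big((P_{j-1}+P_j)(C_j-P_{j-1}HQ_j)\big).
\end{equation}
Fix $j$. Let $x_0,\dots,x_p=x$ be the iterates since level $j$ was last erased, so that $p\le m_j-1\le4^j/(64n)$. Let $R_k$ project onto the coordinates of $S_j\setminus S_{j-1}$ whose columns were computed at one of $x_0,\dots,x_k$. The set $S_{j-1}$ has only grown since the erasure, so each stored column contains all the rows now needed. Therefore
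\[
C_j-P_{j-1}HQ_j=\sum_{k=0}^{p-1}P_{j-1}\big(\nabla^2f(x_k)-\nabla^2f(x_{k+1})\big)R_k+Z,
\]
where each column of $Z$ has norm at most $h_0/2$ by \eqref{eq:taylor}. Steps have length at most $1/2$, so the right side has norm at most $p/2+\sqrt d\,h_0/2\le4^j/(64n)$. Now \eqref{eq:diff} gives $\|H_l-H\|\le\sum_{j=1}^l4^j/(32n)\le4^l/(24n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
For the analysis only, put $H_n=H$ and define $M_n$ by the formula in \eqref{eq:cycle}. Let $E_l=H_l-H$ and $\eta=1/(24n)$. Then $\eta\le\theta\sigma/2$ and $\|E_l\|\le\eta4^l$. Consequently
\begin{gather*}
M_l\succeq(\sigma-\eta)4^lI\succeq\tfrac13I,\qquad M_{l+1}-M_l\succeq(3\sigma-5\eta)4^lI\succeq0,\\
4M_l-M_{l+1}=3(H+\sigma I)+4E_l-E_{l+1}\succeq-8\eta4^lI\succeq-\frac{8\eta}{\sigma-\eta}M_l .
\end{gather*}
Since $(\sigma-\eta)/(\sigma+\eta)\ge1-\theta$, it follows that
\begin{equation}\label{eq:chain}
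\tfrac{1-\theta}{4}M_{l+1}\preceq M_l\preceq M_{l+1}.
\end{equation}
Every $B_l$ is symmetric. We prove by downward induction that
\begin{equation}\label{eq:inv}
\spec(B_lM_l)\subseteq[a_l,1-\theta],\qquad a_l=\theta(1-\theta)^{3(n-l)} .
\end{equation}
Because $B_lM_l$ is similar to $M_l^{1/2}B_lM_l^{1/2}$, this implies $0\prec B_l\preceq M_l^{-1}\preceq3I$.

For $l=n$, let $\mu=\sigma4^n$. Then $\kappa\le\mu/4$ and $\sigma\le\mu/16$, so $\mu I\preceq M_n\preceq\frac{21}{16}\mu I$. Hence $\spec(B_nM_n)\subseteq[\frac12,\frac{21}{32}]\subseteq[\theta,1-\theta]$.

Suppose \eqref{eq:inv} holds for $l+1$, and let $X=B_{l+1}M_l$. By \eqref{eq:chain}, $\spec(X)\subseteq[\nu,1-\theta]$, where $\nu=(1-\theta)a_{l+1}/4\le\theta$. For $\lambda$ in this interval,
\[
\nu(1-\theta)\le\nu(1-\nu)\le\lambda(1-\lambda)\le1/4 .
\]
Since $B_lM_l=4(1-\theta)X(I-X)$, this proves \eqref{eq:inv} for $l$. Finally, $M_0=A$ and $a_0\ge\theta(1-3n\theta)=1/(12n)$.
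\end{proof}

\section{Detailed Proof of Main Theorem}\label{app:main}

We first control the finite differences, then analyze the two subroutines, and finally count iterations.

\subsection{Proof of Finite-Difference Accuracy}

\begin{lemma}\label{lem:fd}
If $H\succeq-\sigma I$, every completed run of \eqref{eq:rich} with shift $\sigma$ in either subroutine satisfies $\|\tilde z_m-z_m\|\le1/\Lambda$.
\end{lemma}
\begin{proof}
Let $\Gamma=20\kappa^2$. For $l<n$ we have $4^l<8\kappa$, so $\|M_l\|\le\kappa+\kappa/6+2\kappa+16\kappa^2\le\Gamma$. Also $\|B_l\|\le3\le\Gamma$ and $\|H+\alpha I\|\le\Gamma$. Note that $32\Gamma^2\le(11\kappa)^4$.

Say that a procedure computes a matrix $X$ with error $\zeta$ if its output on each $v$ is within $\zeta\|v\|$ of $Xv$. The products with $M_l$ and $H+\alpha I$ have error at most $h$. Put $\zeta_l=(32\Gamma^2)^{n-l}h$, so that $h\le\zeta_l\le1$. The product with $B_n$ is exact. If $B_{l+1}$ is computed with error $\zeta_{l+1}$, then \eqref{eq:cycle} computes $B_l$ with error at most
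\[
4\big(\zeta_{l+1}+(\Gamma+\zeta_{l+1})^3-\Gamma^3\big)\le32\Gamma^2\zeta_{l+1}=\zeta_l .
\]
Let $w_k=\|\tilde z_k\|+\|b\|$. One computed update from $\tilde z_k$ differs from the exact update from $\tilde z_k$ by at most $3\Gamma\zeta_0w_k$. Hence
\[
w_{k+1}\le5\Gamma^2w_k,\qquad\|\tilde z_{k+1}-z_{k+1}\|\le2\Gamma^2\|\tilde z_k-z_k\|+3\Gamma\zeta_0w_k .
\]
By induction, $\|\tilde z_m-z_m\|\le(5\Gamma^2)^m\zeta_0w_0\le w_0/\Lambda^2$. In both subroutines $w_0\le1+\|g\|\le\Lambda$.
\end{proof}

\subsection{Proof of Sufficient Descent Along the Saddle-Point Region}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
The left side of \eqref{eq:check} is within $h/2\le1/200$ of $v^\top Hv$. If a step is returned, then $v^\top Hv\le-1/6$. By \eqref{eq:taylor}, the step changes $f$ by at most $-\frac1{108}+\frac1{162}=-\frac1{324}$.

For the second claim, write $B=B_0$, $A=H+2\sigma I$, $A'=H+\frac\sigma4I$ and $G=B^{1/2}A'B^{1/2}$. Lemma~\ref{lem:cycle} gives $G\preceq I$. A unit eigenvector $p$ for $\lambda_{\min}(H)$ satisfies
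\[
p^\top A'p\le-\sigma/4,\qquad p^\top B^{-1}p\le12n\,p^\top Ap\le18n\sigma .
\]
Thus $\lambda_{\min}(G)\le-1/(72n)$. Let $q$ be a unit eigenvector for $\lambda_{\min}(G)$. It is determined before $\xi$ is drawn, and $\|B^{-1/2}q\|^2\ge q^\top Aq\ge\sigma\ge1$. By \eqref{eq:sphere}, the set $\{\xi:|q^\top B^{-1/2}\xi|\ge1/\Lambda\}$ has probability at least $1-\sqrt d/\Lambda$. Fix $\xi$ in this set.

The vectors $y_k=B^{-1/2}z_k$ satisfy $y_k=(I-G)^ky_0$, and $\|y_0\|^2\le12n\|A\|\le60n\kappa\le\Lambda$. Expand $y_m^\top Gy_m$ in an eigenbasis of $G$. The eigenvalues in $[0,1]$ contribute at most $\|y_0\|^2$, and the negative ones contribute nonpositive terms. Keeping only $q$ among the latter gives
\[
z_m^\top A'z_m=y_m^\top Gy_m\le\Lambda-\frac{1}{72n}\Big(1+\frac1{72n}\Big)^{2m}\Lambda^{-2}\le\Lambda-\Lambda^2\le-\Lambda .
\]
Here we used $72n\le\Lambda$ and $(1+\frac1{72n})^{2m}\ge e^{m/(72n)}\ge\Lambda^5$.

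Since $\|A'\|\le\Lambda$, we get $\|z_m\|\ge1$. The vector $v_0=z_m/\|z_m\|$ satisfies $v_0^\top Hv_0\le-\sigma/4\le-1/4$. By Lemma~\ref{lem:fd}, $\tilde z_m\neq0$ and $\|v-v_0\|\le2/\Lambda$. Hence $v^\top Hv\le-\frac14+4\kappa/\Lambda\le-\frac14+\frac1{50}$, and \eqref{eq:check} holds.
\end{proof}

\subsection{Proof of Sufficient Descent Along the Nearly Convex Region}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
Here $A=H+I$ and $\frac12I\preceq A\preceq2\kappa I$. The exact residual is
\[
Az_m+g=A^{1/2}\big(I-A^{1/2}B_0A^{1/2}\big)^mA^{-1/2}g .
\]
By Lemma~\ref{lem:cycle}, its norm is at most $2\sqrt\kappa\,e^{-m/(12n)}\|g\|\le1/100$. By Lemma~\ref{lem:fd}, the computed residual $r=Az+g$ satisfies $\|r\|\le1/100+2\kappa/\Lambda\le1/8$.

Suppose that $\|z\|\le1/2$. Since $g+Hz=r-z$, \eqref{eq:taylor} gives $\|\nabla f(x+z)\|\le\frac18+\frac12+\frac18<1$. Moreover $\nabla^2f(x+z)\succeq H-\frac12I\succeq-I$.

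Otherwise let $u=\gamma z$, where $\gamma=1/(2\|z\|)<1$. Then
\[
g^\top u=r^\top u-u^\top Au/\gamma\le\tfrac1{16}-u^\top Au,\qquad\tfrac12u^\top Hu=\tfrac12u^\top Au-\tfrac18 .
\]
By \eqref{eq:taylor}, $f(x+u)-f(x)\le\frac1{16}-\frac18+\frac1{48}=-\frac1{24}$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Correctness.} Call a test \emph{unlucky} if $-\sigma\le\lambda_{\min}(H)<-\sigma/2$ and $\xi$ lies outside the set in Theorem~\ref{thm:saddle}. This event does not depend on what the adversary does after $\xi$ is drawn. In attempt $t$, its conditional probability is at most $\delta/(100nt^2)$. An attempt has at most $2n$ tests, so an unlucky test occurs with probability at most $\sum_t\delta/(50t^2)<\delta$. Assume from now on that none occurs.

The first shift of an attempt satisfies $H\succeq-\sigma I$, because $\sigma\ge\kappa$. If a test with $H\succeq-\sigma I$ finishes without a step, then $H\succeq-\frac\sigma2I$. By induction, $H\succeq-\frac12I$ whenever \textsc{Newton} is called. Theorems~\ref{thm:saddle} and~\ref{thm:newton} now show that any output is correct and that each step lowers $f$ by at least $1/324$. There are therefore at most $324N$ steps and at most $324N/8^n+1$ epochs. Also $\|g\|^2\le2\kappa N$ throughout.

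\textbf{The size of $D$.} Let $T_0=\lfloor C\kappa^2\bar\tau\iota\rfloor$. Truncate the run if some epoch reaches $T_0$ iterations; we will show that this never happens. In the truncated run, the elapsed part of the current epoch has effective delay at most $\bar\tau$, under either hypothesis of the theorem. Its delays satisfy $\hat\tau_i\le2\tau_i$. For $l<n$ and $k=8^l$ we have $2^l\le\min\{k^{1/3},\sqrt{8\kappa}\}$. Hence
\begin{equation}\label{eq:D}
D\le D_*:=6\sqrt\kappa\,\bar\tau .
\end{equation}
Within an epoch, $D$ is a nondecreasing power of two. An epoch thus has at most $1+\log_2D_*$ phases, and their values of $D$ sum to at most $2D_*$.

\textbf{The number of attempts.} In one phase, at most $8^n$ attempts finish. Each abandoned attempt either ends the phase or is caused by the growth of some $S_l$. There are at most $1+\sum_{l<n}(8^l-1)\le8^n$ of these. A phase therefore has at most $2\cdot8^n$ attempts, and
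\[
t\le2(324N+8^n)(1+\log_2D_*)
\]
throughout the run. By \eqref{eq:par}, $n^2m=O(\iota)$ in every attempt.

\textbf{The cost of attempts.} Each iteration belongs to some request, since the server issues the next request immediately. By \eqref{eq:request}, one update of \eqref{eq:rich} costs at most
\[
2D+\sum_{l<n}2^l\cdot\frac{2D}{2^l}=2(n+1)D
\]
iterations. An attempt makes at most $2nm$ such updates and at most $2n+1$ further level-$0$ requests. It has at most one interrupted column request. Apart from the columns it stores, it therefore costs $O(n^2mD)=O(\iota D)$ iterations.

\textbf{The cost of columns.} Fix a phase and a level $l\ge1$. The erasures divide the phase into at most $8^n/m_l+1$ periods. In each period fewer than $8^l$ level-$l$ columns are stored, because $S_l$ only grows and $|S_l|<8^l$. Each costs at most $4D/2^l$ iterations. The total over all levels is at most
\[
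\sum_{l=1}^{n-1}\Big(\frac{64n\,8^n}{4^l}+1\Big)\,4\cdot4^lD=O(n^28^nD).
\]

\textbf{The total.} A phase costs $O(8^n\iota D)$ iterations. By \eqref{eq:D} and $8^n=O(\kappa^{3/2})$, every epoch of the truncated run has at most $C_1\kappa^2\bar\tau\iota$ iterations, where $C_1$ is absolute and independent of $C$. The term $k=1$ in the effective delay gives $\sqrt\kappa\,\bar\tau\ge1$. So for $C\ge C_1+2$, no epoch reaches $T_0$ and no truncation occurs. The whole run has at most
\[
\Big(\frac{324N}{8^n}+1\Big)C_1\kappa^2\bar\tau\iota\le324\,C_1\bar\tau\sqrt\kappa\,(N+\kappa^{3/2})\,\iota
\]
iterations. Taking $C=324C_1+2$ completes the proof.
\end{proof}

\section{Detailed Proof of the Lower Bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower}, taking $x^0=0$ without loss of generality.

\subsection{Proof of Parts (i) and (iii)}

In our units, \cite[Theorem 3.1]{zhang} states the following. There is an absolute $c_1>0$ such that, whenever $N$ and $\kappa$ exceed an absolute constant, some finite dimension $d_*$ has this property. Any randomized algorithm with a value and gradient oracle that finds $\|\nabla f\|\le1$ with probability at least $2/3$, for every $f$ on $\R^{d_*}$ satisfying Assumption~\ref{as}, needs a budget of at least $c_1N\sqrt\kappa$ queries.

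Let $f$ depend only on $d_*$ coordinates of one worker. All other workers return zero, so the run can be simulated with one gradient query per reply of that worker. Worker $W$ replies at most $T/(W-1)$ times, which proves (i). If $s\ge d_*$, we use worker $1$ instead, which replies at most $T/(\tau+1)$ times. A synchronous algorithm queries at most $T/(\tau+1)+1$ points, whichever coordinates $f$ depends on. These two observations prove (iii). \qed

\subsection{Proof of Part (ii)}

We hide $J$ random vectors in a table that only the straggler can read, one entry per reply. Every stationary point will hold a copy of each entry. The smooth selector below resembles the progress indicators of \cite{arjevani}, and small balls with random centers are also used to hide information in \cite{wu}.

\textbf{Construction.} Let $1\le J\le N$ be an integer, so that $J\le2^s$. The variable $y\in\R^s$ belongs to worker $1$, and $x=(x_1,\dots,x_J)\in(\R^s)^J$ belongs to worker $W$. The function ignores all other coordinates.

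Let $\mathcal C$ be a maximal $1$-separated subset of the ball of radius $2$ in $\R^s$. By comparing volumes, $|\mathcal C|\ge2^s$. Fix distinct $u_1,\dots,u_J\in500\,\mathcal C$. Draw $v_1,\dots,v_J$ independently and uniformly from $\mathcal C$, and put $w_j=\frac4{15}v_j$ and $r_j=\|x_j-w_j\|$.

Fix smooth monotone functions $\chi,V,p,\omega$ with values in $[0,1]$ such that:
\begin{itemize}
\item $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$;
\item $V=0$ on $[0,0.02]$, $V=1$ on $[0.1,\infty)$, and $V'>0$ on $[0.04,0.06]$;
\item $p=0$ on $[0,0.04]$ and $p=1$ on $[0.06,\infty)$;
\item $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$.
\end{itemize}
The map $\Pi_R(z)=\chi(\|z\|/R)z$ equals $z$ for $\|z\|\le R$ and vanishes for $\|z\|\ge2R$. Its norm is at most $2R$, and its Jacobian $\Pi_R'$ is symmetric with norm at most $5$. With an absolute constant $K$ chosen below, define
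\begin{gather*}
t_j=\sum_{i\le j}p(r_i)^2,\qquad\alpha_j=\omega(t_{j-1})-\omega(t_j),\\
\psi_j=\langle u_j,\Pi_{10^4}(y)\rangle+\tfrac14\langle\Pi_{20}(x_j),\Pi_{100}(y-u_j)\rangle,\\
F(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2+K\sum_jV(r_j)-\sum_j\langle v_j,\Pi_{100}(y-u_j)\rangle-\sum_j\alpha_j\psi_j .
\end{gather*}
We call the second sum in $F$ the \emph{table}.

\textbf{Smoothness.} We first show that $\sum_j\alpha_j\psi_j$ and its first three derivatives are $O(1)$. Fix a point and a unit direction with $x$-components $e_1,\dots,e_J$. Let $\partial$ denote differentiation in this direction. The functions $q_i=p(r_i)^2$ satisfy
\[
|\partial q_i|=O(\sqrt{q_i}\,\|e_i\|),\qquad|\partial^2q_i|+|\partial^3q_i|=O(\|e_i\|^2).
\]
Let $j_*$ be the first index with $t_{j_*}\ge1$, or $J$ if there is none. For $j>j_*$, the function $\alpha_j$ and all its derivatives vanish at the point.

Since $t_{j_*}\le2$, the bounds above and Cauchy--Schwarz show that each sequence $(\partial^kt_j)_{0\le j\le j_*}$, for $0\le k\le3$, has maximum modulus and total variation $O(1)$. The same holds for $(\omega^{(k)}(t_j))_{j\le j_*}$, and this property is preserved by sums and products of boundedly many sequences. By the chain rule, $(\partial^k[\omega(t_j)])_{j\le j_*}$ has total variation $O(1)$. In other words, $\sum_j|\partial^k\alpha_j|=O(1)$ for $0\le k\le3$. Each $\psi_j$ and its first three derivatives are $O(1)$, so the claim follows from Leibniz's rule and polarization.

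The terms $V(r_j)$ depend on disjoint sets of variables, and the terms of the table have disjoint supports. Thus, once $K$ is fixed, there is an absolute $C_2\ge1$ such that $\nabla F$ and $\nabla^2F$ are $C_2$-Lipschitz and $F(0)-\inf F\le C_2J$.

\textbf{Stationary points.} We claim that
\begin{equation}\label{eq:copy}
\|\nabla F(x,y)\|\le0.01\quad\Longrightarrow\quad r_j<0.04\ \text{ for all }j .
\end{equation}
If $r_j\in[0.04,0.06]$, then $\|x_j\|\le1$ and $\|\nabla_{x_j}F\|\ge KV'(r_j)-O(1)$, where the $O(1)$ term does not depend on $K$. Choose $K$ so that this exceeds $1$ on the whole interval. At a point with $\|\nabla F\|\le0.01$, every $p(r_i)$ is then locally constant and equal to $0$ or $1$.

Suppose that $j$ is the first index with $r_j>0.06$. Near the point, $\alpha_j=1$ and all other $\alpha_i$ vanish. Therefore
\[
\nabla_yF=y-\Pi_{10^4}'(y)u_j-\tfrac14\Pi_{100}'(y-u_j)\Pi_{20}(x_j)-\sum_i\Pi_{100}'(y-u_i)v_i .
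\]
The last three terms have norms at most $5000$, $50$ and $10$. So $\|y\|<10^4$, which gives $\Pi_{10^4}'(y)=I$ and then $\|y-u_j\|\le61<100$. It follows that
\begin{equation}\label{eq:y}
\|y-u_j-\tfrac14\Pi_{20}(x_j)-v_j\|\le0.01 ,
\end{equation}
and in particular $\|y-u_j\|\le13$. Next,
\[
\nabla_{x_j}F=x_j+KV'(r_j)\frac{x_j-w_j}{r_j}-\tfrac14\Pi_{20}'(x_j)(y-u_j).
\]
If $\|x_j\|\ge20$, then $V'(r_j)=0$ and this vector has norm at least $20-65/4>0.01$. Hence $\|x_j\|<20$. By \eqref{eq:y}, $\nabla_{x_j}F$ is then within $0.0025$ of
\[
\big(\tfrac{15}{16}+KV'(r_j)/r_j\big)(x_j-w_j),
\]
whose norm exceeds $0.05$. This contradiction proves \eqref{eq:copy}.

\textbf{Scaling.} Let $\lambda=10\sqrt{C_2}$ and $f(z)=100\lambda F(z/\lambda)$. Its Hessian is $1$-Lipschitz, its gradient is $\lambda$-Lipschitz, and its gap is at most $100\lambda C_2J$. Take $J=\lfloor N/(100\lambda C_2)\rfloor$. For $C'$ large enough, $f$ satisfies Assumption~\ref{as} and $J=\Omega(N)$. Also $\|\nabla f(z)\|\le1$ exactly when $\|\nabla F(z/\lambda)\|\le0.01$. We may therefore argue with $F$.

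\textbf{Information.} Suppose that $T<(\tau+1)J$. Call $j$ \emph{disclosed} once worker $1$ replies at a point with $\|y-u_j\|\le200$. A reply discloses at most one index, and worker $1$ replies fewer than $J$ times. Some index is therefore never disclosed.

Consider a modified oracle. It first makes any disclosure caused by the current reply. It then answers with $V(r_j)$ and $p(r_j)$ replaced by the constant $1$ for every undisclosed $j$. The table does not depend on $x$, and its $y$-gradient at a point answered by worker $1$ involves only a disclosed index. The modified answers thus depend only on the disclosed vectors. Given the history of a run with this oracle, each undisclosed $v_j$ remains uniform on $\mathcal C$.

The possible values of $w_j$ are more than $0.2$ apart, so a given $x_j$ is within $0.1$ of at most one of them. Hence the probability that one of the $T$ answered points, or the output, has $r_j<0.1$ for an index that is undisclosed at that time is at most
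\[
(T+1)J\,2^{-s}\le(\tau+1)N^22^{-s}\le1/2 .
\]
Outside this event the true and modified runs coincide, and the output fails by \eqref{eq:copy}. The success probability, averaged over $v_1,\dots,v_J$, is at most $1/2$. It is therefore below $2/3$ for some fixed function, which is a contradiction. Hence $T\ge(\tau+1)J=\Omega(\tau N)$. \qed

\end{document}
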